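\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\XX{{\bf X}}
\def\YY{{\bf Y}}
\def\AAA{{\bf A}}
\def\CC{{\cal C}}
\def\DD{{\cal D}}

\begin{document}

\title{A short proof of a theorem of Zhang and Zheng\\ on absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. Consider a Markov decision process with a Borel state space, a compact metrizable action space, and a transition kernel that is setwise continuous in the action. Zhang and Zheng showed that the weak and weak-strong topologies coincide on the occupation measures arising from finitely many initial states, provided that the model is uniformly absorbing with each of them. For a single initial state, they showed that the two topologies have the same convergent sequences as soon as the model is absorbing. In this note both results are given short proofs from textbook facts, chiefly the theorems of Dini and Daniell--Stone. An example shows that, with two initial states, absorption alone is not enough.

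\bigskip

\section{Introduction}

This note concerns two topologies on the occupation measures of an absorbing Markov decision process (MDP) with Borel state and action spaces.

An MDP model is absorbing with a given initial state if the time $\tau$ needed to reach the cemetery has a finite mean under every strategy. Following \cite{FP}, it is uniformly absorbing if, in addition, the series $\sum_t\PP(\tau>t)$ converges uniformly in the strategy. The occupation measures of an absorbing model are finite. They can be tested against bounded continuous functions, which gives the weak topology (w-topology). They can also be tested against bounded measurable functions that are continuous in the action only, which gives the finer weak-strong topology (ws-topology). We work under Condition (S): the action space is compact, and the transition kernel is setwise continuous in the action.

Under this condition, the space of strategic measures is compact \cite{Schal}, and its weak and weak-strong topologies agree \cite{Nowak}; see \cite{KPZ} for an elementary proof of the latter fact. For an absorbing model under (S), Dufour and Prieto-Rumeau showed that uniform absorption is equivalent to ws-compactness of the space of occupation measures \cite{DP1}, and also to its w-compactness \cite{DP2}. Building on this work, Zhang and Zheng \cite[Proposition 3.1 and Theorem 3.1]{ZZ} obtained the following two results, again under (S).
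\begin{itemize}
\item[(i)] If the model is absorbing with the initial state $x_0$, then the space of occupation measures for $x_0$ has the same convergent sequences in the two topologies.
\item[(ii)] If the model is uniformly absorbing with each initial state in a finite set $F$, then the two topologies coincide on the space of occupation measures with initial states in $F$.
\end{itemize}
Their proof of (i) extends the characterizations in \cite{DP1,DP2} to subsets of strategies. It passes from w-compactness to uniform absorption, then to ws-compactness, and finishes with a metrizability theorem. Their proof of (ii) uses (i) together with the compactness and metrizability theorems. One can also read (ii) off the ws-compactness theorem of \cite{DP1}, since a compact topology admits no strictly coarser Hausdorff one, but the work then lies in that theorem.

The contribution of the present note is a direct proof of (i) and (ii) that uses none of the results above. We take limits one stage at a time, regarding the state-action distributions merely as linear functionals. A short induction with Dini's theorem shows that the limiting functionals are measures (Lemma \ref{L1}). Under uniform absorption these measures can simply be added up, and (ii) follows (Theorem \ref{T}). Under absorption alone, their sum could fall short of the w-limit. The shortfall is an invariant measure, which must vanish (Lemma \ref{L2}), and (i) follows (Proposition \ref{P}). We never need to show that the limiting measures are generated by a strategy, and we need neither a dominating reference measure nor a compactness or metrizability criterion for the ws-topology. As a supplement, Example \ref{E} shows that uniform absorption cannot be weakened to absorption in (ii).

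Several ingredients are borrowed. The statement of Lemma \ref{L1} is a weak form of Sch\"al's compactness theorem \cite{Schal}. Obtaining compactness from test functions that decrease to zero is a classical device, see \cite{Schal} and \cite[Proposition 2.7]{DP2}. Lemma \ref{L2} and the strategy-switching argument in its proof are due to Dufour and Prieto-Rumeau \cite[Lemma 3.2 and Proposition 3.7 of arXiv version 1]{DP1}. Our use of that lemma to identify a limit is modelled on \cite{DP2}, see Lemma 2.5 there. Both lemmas are proved in full below.

Section \ref{S2} sets up the model and lists the textbook facts that we use. Section \ref{S3} contains the proofs and the example, and Section \ref{S4} concludes.

\section{Model description and definitions}\label{S2}

The setting is that of \cite{ZZ}. An MDP model $\{\YY\cup\{\Delta\},\AAA,p\}$ consists of
\begin{itemize}
\item a state space $\XX=\YY\cup\{\Delta\}$, where $\YY$ is a Borel space (a Borel subset of a Polish space) and the cemetery $\Delta$ is an isolated point;
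\item a nonempty Borel action space $\AAA$;
\item a stochastic kernel $p(dy|x,a)$ on $\XX$ given $\XX\times\AAA$, with $p(\{\Delta\}|\Delta,a)\equiv1$.
\end{itemize}
A strategy is a sequence $\pi=\{\pi_n\}_{n\ge1}$ of stochastic kernels $\pi_n(da|x_0,a_1,\dots,x_{n-1})$ on $\AAA$, and $\Pi$ is the set of all strategies. A stochastic kernel $\sigma(da|x)$ is identified with the stationary strategy that applies it to the current state at every stage. Each $x\in\XX$ and $\pi\in\Pi$ determine the law $\PP_x^\pi$ of the process $(X_0,A_1,X_1,A_2,\dots)$, in which $X_0=x$, the action $A_{t+1}$ is drawn from $\pi_{t+1}$ given the history, and $X_{t+1}$ is drawn from $p(\cdot|X_t,A_{t+1})$. We write $\EE_x^\pi$ for the expectation, and put $\tau:=\inf\{t\ge0:X_t=\Delta\}$.

\bigskip
\par\noindent\textbf{Condition (S)} \textit{The space $\AAA$ is compact, and $a\mapsto\int_\XX f(y)p(dy|x,a)$ is continuous whenever $x\in\XX$ and $f$ is bounded and measurable on $\XX$.}

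\begin{definition}
The model is absorbing with the initial state $x$ if $\EE_x^\pi[\tau]<\infty$ for all $\pi\in\Pi$. It is uniformly absorbing with the initial state $x$ if, moreover,
\[
\varepsilon_N(x):=\sup_{\pi\in\Pi}\sum_{t\ge N}\PP_x^\pi(\tau>t)\rightarrow0\quad\mbox{as }N\rightarrow\infty.
\]
\end{definition}

\begin{definition}
For $x\in\XX$, $\pi\in\Pi$ and $t\ge0$, define measures on $\YY\times\AAA$ by
\[
q_{x,t}^\pi(\Gamma):=\PP_x^\pi((X_t,A_{t+1})\in\Gamma),\qquad \eta_x^\pi:=\sum_{t\ge0}q_{x,t}^\pi.
\]
We call $\eta_x^\pi$ the occupation measure of $\pi$. Put $\DD_x^\Pi:=\{\eta_x^\pi:\pi\in\Pi\}$, and $\DD_F^\Pi:=\bigcup_{x\in F}\DD_x^\Pi$ for $F\subseteq\XX$.
\end{definition}

We abbreviate $\int g\,d\mu$ to $\mu(g)$, and write $\|g\|$ for the supremum norm. Thus $q_{x,t}^\pi(1)=\PP_x^\pi(\tau>t)$ and $\eta_x^\pi(1)=\EE_x^\pi[\tau]$.

Let $\CC$ be the space of bounded Carath\'eodory functions, that is, bounded measurable functions $g$ on $\YY\times\AAA$ such that $g(y,\cdot)$ is continuous for each $y\in\YY$. On the finite measures on $\YY\times\AAA$, the ws-topology is generated by the maps $\mu\mapsto\mu(g)$ with $g\in\CC$. The w-topology is generated by those maps for which $g$ is bounded and continuous.

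A bounded measurable function $f$ on $\YY$ is regarded as an element of $\CC$ that does not depend on the action. For such $f$ we put $f(\Delta):=0$ and $pf(y,a):=\int_\YY f(z)p(dz|y,a)$. Condition (S) gives $pf\in\CC$. By the construction of the process,
\begin{equation}\label{flow}
q_{x,0}^\pi(f)=f(x),\qquad q_{x,t+1}^\pi(f)=q_{x,t}^\pi(pf)\quad\forall~t\ge0.
\end{equation}

Besides the theorems of Tychonoff and Dini, we use three standard facts.
\begin{itemize}
\item[(F1)] (Daniell--Stone theorem, \cite[Theorem 4.5.2]{Dudley}.) Let ${\cal V}$ be a vector space of bounded real functions on a set, containing the constants and closed under pointwise maxima. Let $L$ be a positive linear functional on ${\cal V}$ such that $L(g_k)\rightarrow0$ whenever $g_k\in{\cal V}$ and $g_k\downarrow0$ pointwise. Then $L$ is the integral with respect to a finite measure on the $\sigma$-algebra generated by ${\cal V}$.
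\item[(F2)] (Disintegration, \cite[Section 7.4.3]{BS}.) A finite measure $\theta$ on $\YY\times\AAA$ can be written as $\theta(dy\times da)=\theta(dy\times\AAA)\,\sigma(da|y)$ for some stochastic kernel $\sigma$.
\item[(F3)] If $\mu,\eta$ are finite Borel measures on a metric space and $\mu(g)\le\eta(g)$ for all bounded continuous $g\ge0$, then $\mu\le\eta$. (Approximate the indicators of closed sets from above, and use regularity.)
\end{itemize}
The space $\CC$ is of the kind described in (F1). It generates the Borel $\sigma$-algebra of $\YY\times\AAA$, since it contains all bounded continuous functions.

\section{Main results}\label{S3}

\subsection{Statements}

The first lemma supplies the stagewise limits. It does not require the model to be absorbing.

\begin{lemma}\label{L1}
Suppose that Condition (S) holds, and let $x\in\XX$. For each net of strategies $\{\pi^i\}$, there are a subnet and finite measures $\mu_0,\mu_1,\dots$ on $\YY\times\AAA$ such that, along the subnet,
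\begin{equation}\label{lim}
q_{x,t}^{\pi^i}(g)\rightarrow\mu_t(g)\quad\forall~t\ge0,~g\in\CC.
\end{equation}
\end{lemma}

\par\noindent\textit{Proof.} Since $|q_{x,t}^{\pi^i}(g)|\le\|g\|$, Tychonoff's theorem gives a subnet along which $L_t(g):=\lim_iq_{x,t}^{\pi^i}(g)$ exists for all $t\ge0$ and $g\in\CC$. Each $L_t$ is a positive linear functional on $\CC$. By (F1), it suffices to show that $L_t(g_k)\rightarrow0$ for every sequence $g_k\downarrow0$ in $\CC$. We use induction on $t$.

Given such a sequence, put $f_k(y):=\max_{a\in\AAA}g_k(y,a)$. This function is measurable, being a supremum over a countable dense subset of $\AAA$. Dini's theorem on the compact space $\AAA$ gives $f_k\downarrow0$. Hence $pf_k\downarrow0$ by dominated convergence, and $pf_k\in\CC$ by Condition (S). From $0\le g_k\le f_k$ and (\ref{flow}),
\[
0\le L_0(g_k)\le f_k(x),\qquad 0\le L_{t+1}(g_k)\le L_t(pf_k).
\]
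The first bound settles the case $t=0$, and the second is the induction step. $\hfill\Box$

\bigskip
The second lemma is needed only when the absorption is not uniform.

\begin{lemma}\label{L2}
Suppose that the model is absorbing with the initial state $x_0$, and let $\pi\in\Pi$. If a (nonnegative) measure $\theta\le\eta_{x_0}^\pi$ satisfies $\theta(f)=\theta(pf)$ for all bounded measurable functions $f$ on $\YY$, then $\theta=0$.
\end{lemma}

\par\noindent\textit{Proof.} Take $\sigma$ from (F2), and define it arbitrarily at $\Delta$. For $y\in\YY$, the probabilities $h_k(y):=\PP_y^\sigma(\tau>k)$ decrease to $h(y):=\PP_y^\sigma(\tau=\infty)$. They satisfy $h_0=1$ and $h_{k+1}(y)=\int_\AAA ph_k(y,a)\sigma(da|y)$. Hence $\theta(h_{k+1})=\theta(ph_k)=\theta(h_k)$ for all $k$, and so $\theta(1)=\theta(h)$.

For $t\ge0$, consider the strategy $\pi^{[t]}:=(\pi_1,\dots,\pi_t,\sigma,\sigma,\dots)$. The state $X_t$ has the same law under $\pi^{[t]}$ as under $\pi$. Conditioning on $X_t$ and using absorption, we get $q_{x_0,t}^\pi(h)=\PP_{x_0}^{\pi^{[t]}}(\tau=\infty)=0$. Summing over $t$ yields $\theta(1)=\theta(h)\le\eta_{x_0}^\pi(h)=0$. $\hfill\Box$

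\bigskip
The ws-topology is finer than the w-topology, and a net converges to a point if each of its subnets has a further subnet converging to that point. Therefore, to prove that the two topologies coincide on a set $\DD$ of finite measures, it is enough to check the following:
\begin{itemize}
\item[($\ast$)] each net in $\DD$ that w-converges to some $\eta\in\DD$ has a subnet that ws-converges to $\eta$.
\end{itemize}

\begin{proposition}\label{P}
Suppose that the model satisfies Condition (S) and is absorbing with the initial state $x_0$. Then the w-topology and the ws-topology coincide on $\DD_{x_0}^\Pi$. In particular, a sequence in $\DD_{x_0}^\Pi$ converges to $\eta\in\DD_{x_0}^\Pi$ in one of them if and only if it does so in the other.
\end{proposition}

\par\noindent\textit{Proof.} We check ($\ast$). Let $\eta_i=\eta_{x_0}^{\pi^i}$ w-converge to $\eta\in\DD_{x_0}^\Pi$. Pass to the subnet from Lemma \ref{L1}, and put $\mu:=\sum_t\mu_t$. For $g\ge0$ in $\CC$ we have $\sum_{t<N}q_{x_0,t}^{\pi^i}(g)\le\eta_i(g)$. Taking limits in $i$ and then in $N$ gives
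\begin{equation}\label{fatou}
\mu(g)\le\liminf_i\eta_i(g)\quad\forall~g\in\CC,~g\ge0.
\end{equation}
For continuous $g$, the right-hand side equals $\eta(g)$. So $\mu$ is finite, and $\mu\le\eta$ by (F3).

Let $f$ be bounded and measurable on $\YY$. As $f,pf\in\CC$, the identities (\ref{flow}) pass to the limit and hold for the measures $\mu_t$. Summing over $t$, both for $\mu$ and for $\eta$, we obtain
\[
\mu(f)=f(x_0)+\mu(pf),\qquad\eta(f)=f(x_0)+\eta(pf).
\]
Thus Lemma \ref{L2} applies to $\theta:=\eta-\mu$, and $\mu=\eta$. For any $g\in\CC$, now apply (\ref{fatou}) to $\|g\|+g$ and to $\|g\|-g$. Since $\eta_i(1)\rightarrow\eta(1)$, this gives $\eta_i(g)\rightarrow\eta(g)$. $\hfill\Box$

\begin{theorem}\label{T}
Let $F\subseteq\XX$ be nonempty and finite. Suppose that the model satisfies Condition (S) and is uniformly absorbing with each initial state $x\in F$. Then the w-topology and the ws-topology coincide on $\DD_F^\Pi$.
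\end{theorem}

\par\noindent\textit{Proof.} We check ($\ast$). Let a net $\{\eta_i\}$ in $\DD_F^\Pi$ w-converge to $\eta\in\DD_F^\Pi$. Since $F$ is finite, we may pass to a subnet along which $\eta_i=\eta_x^{\pi^i}$ for one fixed $x\in F$, and then to the further subnet from Lemma \ref{L1}. Put $\mu:=\sum_t\mu_t$. For each $g\in\CC$,
\[
\sum_{t\ge N}\left|q_{x,t}^{\pi^i}(g)\right|\le\|g\|\,\varepsilon_N(x),
\]
so the series $\eta_i(g)=\sum_tq_{x,t}^{\pi^i}(g)$ converges uniformly in $i$. We may therefore take the limit (\ref{lim}) term by term. This shows that $\mu$ is finite (take $g=1$), and that $\eta_i(g)\rightarrow\mu(g)$ for all $g\in\CC$. In particular, $\mu$ and $\eta$ agree on bounded continuous functions, so $\mu=\eta$ by (F3). $\hfill\Box$

\begin{remark}
Theorem \ref{T} is \cite[Theorem 3.1]{ZZ}, and its proof uses neither Lemma \ref{L2} nor Proposition \ref{P}. The last sentence of Proposition \ref{P} is \cite[Proposition 3.1]{ZZ}. The equality of the topologies in Proposition \ref{P} is stated in \cite{ZZ} only under uniform absorption. It is nevertheless equivalent to the sequential statement, because the w-topology is metrizable.
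\end{remark}

\subsection{Example}

It is shown in \cite[Example 3.1 and Remark 3.2]{ZZ} that Condition (S) cannot be replaced by weak continuity of the kernel, and that $F$ cannot be taken countable and compact. In view of Proposition \ref{P}, one may also ask whether absorption alone suffices in Theorem \ref{T}. The following variant of \cite[Example 3.2]{ZZ} shows that it does not.

\begin{example}\label{E}
Let $b_n:=1/n$, and give $\YY:=\{0\}\cup\{b_n:n\ge1\}$ the Euclidean topology. Let $\AAA:=\{1,2\}$ be discrete. Put $p(\{b_1\}|0,a)\equiv1$ and, for $n\ge1$,
\begin{eqnarray*}
&&p(\{b_{n+1}\}|b_n,1)=p(\{\Delta\}|b_n,1)=\frac12;\\
&&p(\{b_n\}|b_n,2)=1-2^{1-n},\quad p(\{\Delta\}|b_n,2)=2^{1-n}.
\end{eqnarray*}
Let $F:=\{0,b_1\}$.
\end{example}

\begin{proposition}
The model in Example \ref{E} has the following properties.
\begin{itemize}
\item[(a)] It satisfies Condition (S), and is absorbing with every initial state.
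\item[(b)] The w-topology and the ws-topology on $\DD_F^\Pi$ are different.
\end{itemize}
\end{proposition}

\par\noindent\textit{Proof.} (a) Condition (S) holds because $\AAA$ is finite. Put $v(0):=4$ and $v(b_n):=2+2^{n-1}$. Then
\[
1+pv(0,a)=v(0),\qquad1+pv(b_n,1)=v(b_n),\qquad1+pv(b_n,2)=v(b_n)-2^{2-n},
\]
so $1+pv\le v$. By monotone convergence, (\ref{flow}) also holds for $v$. Hence $q_{x,t}^\pi(1)+q_{x,t+1}^\pi(v)\le q_{x,t}^\pi(v)$ for all $t$, and iterating gives $\EE_x^\pi[\tau]\le v(x)<\infty$.

(b) Let $\psi^n$ be the stationary strategy that uses action $2$ at $b_n$ and action $1$ elsewhere. Starting from $b_1$, it reaches $b_n$ with probability $2^{1-n}$, and then spends $2^{n-1}$ stages there on average. Let $\psi$ use action $2$ at $0$ and action $1$ elsewhere. Then
\[
\eta_{b_1}^{\psi^n}=\sum_{m=1}^{n-1}2^{1-m}\delta_{(b_m,1)}+\delta_{(b_n,2)},\qquad
\eta_0^\psi=\sum_{m=1}^\infty2^{1-m}\delta_{(b_m,1)}+\delta_{(0,2)}.
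\]
Since $b_n\rightarrow0$, the measures $\eta_{b_1}^{\psi^n}$ w-converge to $\eta_0^\psi$. The indicator of $\{0\}\times\AAA$ belongs to $\CC$, and its integral is $0$ under each $\eta_{b_1}^{\psi^n}$ but $1$ under $\eta_0^\psi$. So there is no convergence to $\eta_0^\psi$ in the ws-topology. $\hfill\Box$

\section{Conclusion}\label{S4}

Under Condition (S), the w- and ws-topologies agree on the occupation measures for one initial state if the model is absorbing with that state. They agree for finitely many initial states if the model is uniformly absorbing with each of them. Both proofs rest on Lemma \ref{L1}, which is where compactness of the action space enters. They differ only in how they exclude a loss of mass when the stagewise limits are summed: the first uses the absence of invariant measures below an occupation measure, and the second uses the uniform tail bound. Example \ref{E} shows that, with two initial states and no uniform bound, the lost mass can reappear as a visit to the other initial state.

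\end{document}
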